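\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Deff}{\Delta_{\mathrm{eff}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vreg}{v_{\mathrm r}}
\newcommand{\vsm}{v_{\mathrm s}}

\begin{document}
\title{Delay-Compensating Stabilization of $2\times2$ Markov-Jumping
Hyperbolic PDEs with Large Jumps That Average Out}
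\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $2\times2$ linear hyperbolic partial differential equations (PDEs) whose coefficients follow a finite-state Markov chain and whose boundary input acts after a known constant delay. The nominal delay-compensating backstepping controller is known to be stabilizing when every mode is close to the nominal plant. We prove mean-square and almost sure exponential stability assuming only that an \emph{effective mismatch}, built from conditional expectations of the signed parameter error, is small. The threshold depends on the parameter bounds, the nominal plant and the delay, but not on the number of modes or the transition rates. Consequently, for arbitrary modes with positive speeds and an irreducible generator $NQ$, the controller designed for a flux-weighted average of the modes is stabilizing for all large $N$, with a decay rate at least of order $\ln N$. For every fixed integral feedback with gain of bounded variation, the mean-square growth exponent converges to that of the averaged closed loop as $N\to\infty$. Examples show that the arithmetic average can fail, that arbitrarily fast periodic switching can fail, and that, for some plants, no causal controller can dispense with fast switching or improve the order $\ln N$.
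\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ounter-propagating} waves in freeway traffic, pipelines and drill strings are modeled by coupled hyperbolic PDEs, usually with an actuator at one end of the domain. When the coefficients are known, backstepping brings such a system to rest in finite time~\cite{VKC,CVKB}. An input delay can be compensated by treating it as one more transport equation~\cite{ZQ}.

Abrupt changes of operating conditions lead to switching coefficients. Prieur, Girard and Witrant~\cite{PGW} gave Lyapunov conditions for switched hyperbolic systems. For Markov coefficients and no delay, Auriol, Pereira and Kulcs\'ar~\cite{APK} studied the nominal backstepping controller when the parameters are close to nominal on average. Their method was carried over to traffic models~\cite{ZYAP} and to learned kernels~\cite{ZAY}. Closeness is measured there by the expected \emph{absolute} parameter error. Briat~\cite{Briat} characterizes mean-square stability on Hilbert spaces through covariance operators. The work closest to ours is that of Zhang, Cao, Yu and Liu~\cite{ZCYL}, who combined Markov coefficients with an input delay. Using a common Lyapunov functional, they obtained pathwise exponential stability when the largest distance $\Delta_{\max}$ from a mode to the nominal plant is small.

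Neither mismatch condition lets errors of opposite signs cancel. For ordinary differential equations, such cancellation under fast switching is well understood~\cite{LMR,BS}. In infinite dimensions, averaging theorems such as~\cite{Kurtz,Cw} give convergence of individual solutions on bounded time intervals. Exponential stability needs an estimate that is uniform in the initial state, and for hyperbolic systems there is an obstruction: however fast a coefficient oscillates, sufficiently short waves can resonate with it.

\textbf{Contributions}. We keep the plant and the controller of~\cite{ZCYL} and obtain three results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives a decay estimate for every measurable parameter path within fixed bounds. It yields mean-square and almost sure exponential stability when the effective mismatch $\Deff$ in~\eqref{eq:Deff} is small. This quantity is at most a constant times $\Delta_{\max}$, and it can be arbitrarily small while every mode is far from nominal.
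\item Theorem~\ref{thm:limit} identifies the limit of the mean-square growth exponent as $\Deff\to0$, for every fixed gain of bounded variation. Under fast irreducible switching, one scalar characteristic equation therefore decides stability, except when its rightmost root is on the imaginary axis.
\item Section~\ref{sec:examples} exhibits a closed loop that is covered by Theorem~\ref{thm:main} and has no common Lyapunov functional. For a family of two-mode plants, it also proves a lower bound valid for all causal controllers.
\end{enumerate}

Several ideas are borrowed. Smoothing of perturbed finite-time stable hyperbolic systems was exploited by Kmit and Lyul'ko~\cite{KL}, and resonance between characteristic families is classical in geometric optics~\cite{JMR}. Combining regularization with closeness in a weak norm is in the spirit of Keller and Liverani~\cite{KeLi}. Our frequency-uniform estimate uses the van der Corput argument behind the uniform Wiener--Wintner theorem~\cite{Bourgain}.

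Section~\ref{sec:problem} describes the system and the mismatch measures. Section~\ref{sec:comparison} compares the closed loop with a constant reference system, path by path. Section~\ref{sec:stability} proves the theorems, Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem statement}\label{sec:problem}
For $x\in[0,1]$ and $t\ge0$, consider
\begin{align}
\partial_tu+\lambda(t)\partial_xu&=\sigma^+(t)v, & u(0,t)&=\phi(t)v(0,t),\label{eq:u}\\
\partial_tv-\mu(t)\partial_xv&=\sigma^-(t)u, & v(1,t)&=\eta(0,t),\\
D\partial_t\eta&=\partial_x\eta, & \eta(1,t)&=U(t).\label{eq:eta}
\end{align}
Here $D>0$ is the delay, so that $v(1,t)=U(t-D)$ for $t\ge D$. The state $W=(u,v,\eta)$ lies in $\mathcal H=L^2(0,1)^3$, and $W^0=W(0)$. Unlabeled norms and inner products are those of $L^2$. The parameter vector $\delta=(\lambda,\mu,\sigma^+,\sigma^-,\phi)$ takes values in
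\[
\Pcal=\{\delta:\ B^{-1}\le\lambda,\mu\le B,\ \ |\sigma^+|,|\sigma^-|,|\phi|\le B\},
\]
where $B\ge1$ is arbitrary. A \emph{path} is a measurable map $\delta:[0,\infty)\to\Pcal$. In the stochastic system, $\delta(t)=\delta_{\theta(t)}$, where $\theta$ is a right-continuous finite-state Markov chain with bounded measurable rates $\tau_{ij}(t)$. Its filtration is $(\Fcal_t)$, and $\E_{s,i}$ is the expectation given $\theta(s)=i$.

Fix a nominal vector $\delta_0\in\Pcal$. The backstepping kernels are the unique $C^1$ solution on $0\le\xi\le x\le1$~\cite[Appendix A]{CVKB} of
\begin{align*}
\mu_0\partial_xK^{vu}-\lambda_0\partial_\xi K^{vu}&=\sigma_0^-K^{vv}, & K^{vu}(x,x)&=-\sigma_0^-/(\lambda_0+\mu_0),\\
\mu_0\partial_xK^{vv}+\mu_0\partial_\xi K^{vv}&=\sigma_0^+K^{vu}, & \mu_0K^{vv}(x,0)&=\lambda_0\phi_0K^{vu}(x,0).
\end{align*}
The delay kernels $q=(q_1,q_2)$ solve
\begin{equation}\label{eq:q}
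\begin{aligned}
D^{-1}\partial_xq_1-\lambda_0\partial_\xi q_1&=\sigma_0^-q_2, &\quad q_1(x,1)&=0,\\
D^{-1}\partial_xq_2+\mu_0\partial_\xi q_2&=\sigma_0^+q_1, & \mu_0q_2(x,0)&=\lambda_0\phi_0q_1(x,0),
\end{aligned}
\end{equation}
with $q(0,\xi)=(K^{vu},K^{vv})(1,\xi)$. Put $p(x)=D\mu_0q_2(x,1)$. We study feedback laws
\begin{equation}\label{eq:feedback}
U(t)=\Kcal W(t):=\ip{k}{W(t)}.
\end{equation}
The \emph{nominal controller} of~\cite{ZQ,ZCYL} has the gain
\begin{equation}\label{eq:gain}
k(\xi)=\bigl(q_1(1,\xi),\,q_2(1,\xi),\,p(1-\xi)\bigr).
\end{equation}
If $\sigma_0^-\ne0$, the data for $q_1$ disagree at the corner $(0,1)$, and $q_1$ jumps across a characteristic. We therefore use bounded variation in place of derivative bounds. The norm $\norm{f}_{BV}$ is the supremum norm plus the total variation.

\begin{proposition}\label{prop:nominal}
The gain~\eqref{eq:gain} belongs to $BV$. With this gain and $\delta(t)\equiv\delta_0$, every solution vanishes for $t\ge D+1/\mu_0+1/\lambda_0$.
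\end{proposition}
\begin{proof}
View~\eqref{eq:q} as an evolution in $x\in[0,2]$. Integration along characteristics and Gronwall's inequality show that $q$ is bounded and that every solution $\tilde q$ of~\eqref{eq:q} satisfies
\begin{equation}\label{eq:L1}
\norm{\tilde q(1,\cdot)}_{L^1}+\norm{\tilde q_2(\cdot,1)}_{L^1(0,1)}\le C\norm{\tilde q(0,\cdot)}_{L^1}.
\end{equation}
Whenever the second arguments lie in $[0,1]$,
\begin{equation}\label{eq:shift}
q_1(x+\ell,\xi)=q_1(x,\xi+D\lambda_0\ell)+O(\ell),\qquad
q_2(x+\ell,\xi)=q_2(x,\xi-D\mu_0\ell)+O(\ell).
\end{equation}
Since $q(0,\cdot)$ is Lipschitz, $\norm{q(\ell,\cdot)-q(0,\cdot)}_{L^1}=O(\ell)$. Apply~\eqref{eq:L1} to $\tilde q=q(\cdot+\ell,\cdot)-q$ and use~\eqref{eq:shift} at $x=1$. A translation by $\ell$ thus changes each of $p$, $q_1(1,\cdot)$ and $q_2(1,\cdot)$ by $O(\ell)$ in $L^1$. Hence $k\in BV$.

For $\phi_0\ne0$ the second assertion is~\cite[Proposition 2]{ZCYL}. The following argument also covers $\phi_0=0$. The function $\beta=v-\int_0^x(K^{vu}u+K^{vv}v)\dd\xi$ satisfies $\partial_t\beta=\mu_0\partial_x\beta$. By~\eqref{eq:q},
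\[
\frac{\mathrm d}{\mathrm ds}\ip{q(1-s/D,\cdot)}{(u,v)(t+s)}=\mu_0q_2(1-s/D,1)\,\eta(s/D,t),\qquad 0<s<D.
\]
Integration gives $\beta(1,t+D)=U(t)-\Kcal W(t)=0$. So $\beta=0$ for $t\ge t_1:=D+1/\mu_0$. From then on $u(0,t)=0$, and Volterra inversion gives $\norm{v}_{L^2(0,x)}\le C\norm{u}_{L^2(0,x)}$ for all $x$. Gronwall's inequality for $\int_0^{\lambda_0(t-t_1)}u^2\dd x$ shows that $u=v=0$ at time $t_1+1/\lambda_0$. The same argument applies with any later starting time in place of $t_1$. Finally, $\eta(x,t)=v(1,t+Dx)$ vanishes as well.
\end{proof}

We now define the mismatch. The condition in~\cite{ZCYL} concerns $\Delta_{\max}=\max_j\Delta_j$, where $\Delta_j$ is the $\ell^1$ distance from $\delta_j$ to $\delta_0$. We use the \emph{flux coordinates}
\[
F(\delta)=(\lambda,\mu,\sigma^+,\sigma^-,\lambda\phi),
\]
in which the weak form of~\eqref{eq:u}--\eqref{eq:eta} is affine. Fix a reference vector $\delta_*\in\Pcal$, which need not be $\delta_0$, and set
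\[
d(t)=F(\delta(t))-F(\delta_*),\qquad \Gamma_s(t)=\int_s^t(\lambda+\mu)\dd t'.
\]
The clock $\Gamma_s$ measures the relative displacement of the two waves. The \emph{spectral mismatch} of a path on $[s,s+T]$ is
\begin{equation}\label{eq:m}
m(s,T)=\sup_{s\le t\le s+T}\ \sup_{\zeta\in\R}\Bigl|\int_s^td(t')\,\e^{\ii\zeta\Gamma_s(t')}\dd t'\Bigr|.
\end{equation}
For the Markov chain, let $t_s(r)$ be the stopping time at which $\Gamma_s$ reaches $r$, so that $t_s(r)\le s+Br/2$. The \emph{effective mismatch} is
\begin{equation}\label{eq:Deff}
\Deff=\int_0^1\varrho(r)\dd r,\qquad
\varrho(r)=\sup_{s\ge0,\,i}\bigl|\E_{s,i}[h_{\theta(t_s(r))}]\bigr|,\qquad
h_j=\frac{F(\delta_j)-F(\delta_*)}{\lambda_j+\mu_j}.
\end{equation}
The absolute value stands outside the expectation, which permits cancellation. By the strong Markov property,
\begin{equation}\label{eq:strong}
\bigl|\E_{s,i}[h_{\theta(t_s(r+r'))}\mid\Fcal_{t_s(r)}]\bigr|\le\varrho(r').
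\end{equation}
Taking expectations shows that $\varrho$ is nonincreasing.

For an irreducible generator with stationary law $\pi$, the \emph{flux average} $\bar\delta\in\Pcal$ is defined by $F(\bar\delta)=\sum_j\pi_jF(\delta_j)$. Its first four components are ordinary means, and
\begin{equation}\label{eq:phibar}
\bar\phi=\frac{\sum_j\pi_j\lambda_j\phi_j}{\sum_j\pi_j\lambda_j}.
\end{equation}

\begin{proposition}\label{prop:Deff}
The following hold, with constants $C'$ independent of $N$.
\begin{enumerate}
\item[(a)] If $\delta_*=\delta_0$, then $\Deff\le B^2\Delta_{\max}$ and $m(s,T)\le2BT\Delta_{\max}$.
\item[(b)] If the generator is a constant matrix $NQ$, then $\varrho(r)=\max_i|\sum_j(\e^{rN\hat Q})_{ij}h_j|$, where $\hat Q_{ij}=Q_{ij}/(\lambda_i+\mu_i)$. If $Q$ is irreducible, then
\[
\Deff\le\tfrac B2|F(\bar\delta)-F(\delta_*)|+C'/N.
\]
\item[(c)] Let the generator be $NQ(t)$, with off-diagonal entries of $Q(t)$ Lipschitz and between two positive constants. Let $\bar\delta(t)$ be the flux average for $Q(t)$. Then, for $N\ge2$,
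\[
\Deff\le\tfrac B2\sup_t|F(\bar\delta(t))-F(\delta_*)|+C'(\ln N)^2/N.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from $|F(\delta_j)-F(\delta_0)|\le2B\Delta_j$ and $\lambda_j+\mu_j\ge2/B$.

In (b), $r\mapsto\theta(t_s(r))$ is a chain with generator $N\hat Q$. In the irreducible case its stationary law is proportional to $\pi_j(\lambda_j+\mu_j)$. The stationary mean of $h$ is therefore $(F(\bar\delta)-F(\delta_*))/(\bar\lambda+\bar\mu)$, and it is approached with error at most $C'\e^{-cNr}$ for some $c>0$.

In (c), couple the chain started at time $s$ with the chain whose generator is frozen at $NQ(s)$. They separate before time $s+Br/2$ with probability at most $C'Nr^2$. Doeblin's condition makes the constants in (b) uniform in $s$, so
\[
\varrho(r)\le\tfrac B2\sup_t|F(\bar\delta(t))-F(\delta_*)|+C'\e^{-cNr}+C'Nr^2.
\]
Monotonicity gives $\Deff\le C'r+\varrho(r)$. Take $r=(\ln N)/(cN)$.
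\end{proof}

From now on $k\in BV$ is arbitrary unless stated otherwise. Constants $C$ depend only on $B$, $D$, $k$ and $\delta_*$, and constants $C_T$ may also depend on $T$. The norm of $C^{1/2}$ is the supremum norm plus the H\"older seminorm.

We use a standard scalar estimate. Let $\partial_tf+c(t)\partial_xf=G$ with inflow value $b$, where $c$ has one sign and $|c|$ lies between two positive constants. The energy identity gives
\begin{equation}\label{eq:scalar}
\sup_{t\le T}\norm{f(t)}+\sup_x\norm{f(x,\cdot)}_{L^2(0,T)}
\le C\Bigl(\norm{f(0)}+\norm{b}_{L^2(0,T)}+\int_0^T\norm{G}\dd t\Bigr).
\end{equation}
A bi-Lipschitz change of time makes $c$ constant. Thus~\eqref{eq:scalar} and Green's formula hold for measurable speeds and $L^2$ data, with solutions defined along characteristics.

\begin{lemma}\label{lem:wp}
For every path and every $W^0\in\mathcal H$, the closed loop~\eqref{eq:u}--\eqref{eq:eta}, \eqref{eq:feedback} has a unique solution $W\in C([0,\infty);\mathcal H)$, and
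\begin{equation}\label{eq:apriori}
\sup_{t\le T}\norm{W(t)}+\sup_x\norm{W(x,\cdot)}_{L^2(0,T)}\le C_T\norm{W^0}.
\end{equation}
The primitive $P=(P^u,P^v,P^\eta)$ given by $P(x,t)=\int_x^1W(\xi,t)\dd\xi$ has norm at most $C_T\norm{W^0}$ in $C^{1/2}([0,1]\times[0,T])$. For $f\in BV$,
\begin{equation}\label{eq:holder}
\norm{\ip{W(\cdot)}{f}}_{C^{1/2}[0,T]}\le C_T\norm{f}_{BV}\norm{W^0}.
\end{equation}
\end{lemma}
\begin{proof}
On $[0,\ell]$, insert a given element of $C([0,\ell];\mathcal H)$ into the source terms and into~\eqref{eq:feedback}. Solve for $\eta$, then $v$, then $u$. By~\eqref{eq:scalar}, this map has Lipschitz constant $C\sqrt\ell$ for $\ell\le1$. It is a contraction for a small $\ell$ independent of the path, and iteration gives the solution and~\eqref{eq:apriori}.

We have $\partial_xP=-W$ and
\begin{equation}\label{eq:Pt}
\partial_tP^u=\lambda\bigl(u(x,t)-u(1,t)\bigr)+\sigma^+P^v,
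\end{equation}
with similar formulas for $P^v$ and $P^\eta$. The Cauchy--Schwarz inequality and~\eqref{eq:apriori} give the H\"older bound. Then~\eqref{eq:holder} follows from $\ip{W}{f}=P(0,t)\cdot f(0^+)+\int_{(0,1)}P\cdot\mathrm df$.
\end{proof}

\section{Comparison with the reference system}\label{sec:comparison}
Let $S(t)$ be the closed-loop semigroup for the constant path $\delta_*$. Its generator is
\[
AW=(-\lambda_*u'+\sigma_*^+v,\ \mu_*v'+\sigma_*^-u,\ D^{-1}\eta'),
\]
on $\dom A=\{W\in H^1:u(0)=\phi_*v(0),\ v(1)=\eta(0),\ \eta(1)=\Kcal W\}$.

Fix a path and a horizon $T$, and write
\[
m=m(0,T),\qquad t_0=D+B.
\]
Since $m\le C_T$, higher powers of $m$ can be absorbed into lower ones. If $m=0$, then $d=0$ a.e.\ on $[0,T]$ and all error terms below vanish. We assume $m>0$ when estimating them.

The component $u$ inherits the jumps of $\phi$, so it need not be close in $L^2$ to a reference solution. We compare $v$ and $U$ instead. Write
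\[
\sigma^-=c_*(\lambda+\mu)+g,\qquad c_*=\frac{\sigma_*^-}{\lambda_*+\mu_*},\qquad g=d_4-c_*(d_1+d_2).
\]
Split $v=\vreg+\vsm$, where
\[
\partial_t\vsm-\mu\partial_x\vsm=gu,\qquad \vsm(1,t)=0,\qquad \vsm(x,0)=0.
\]
The next lemma shows that $\vsm$ is small and $\vreg$ is regular.

\begin{lemma}\label{lem:split}
For $T\ge t_0$,
\begin{align}
\sup_{t\le T}\norm{\vsm(t)}+\norm{\vsm(0,\cdot)}_{L^2(0,T)}&\le C_Tm^{2/3}\norm{W^0},\label{eq:small}\\
\norm{\vreg}_{C^{1/2}([0,1]\times[t_0,T])}+\norm{\eta(0,\cdot)}_{C^{1/2}[t_0,T]}&\le C_T\norm{W^0}.\label{eq:regular}
\end{align}
If $W^0\in\dom A$, then~\eqref{eq:regular} holds on $[0,T]$ with $\norm{W^0}_{H^1}$ on the right.
\end{lemma}
\begin{proof}
Let $\norm{W^0}=1$ and $t_1\le T$. Let $\psi$ solve $\partial_t\psi=\mu\partial_x\psi$ backward from $t_1$, with arbitrary data satisfying $\norm{\psi(t_1)}+\norm{\psi(0,\cdot)}_{L^2(0,t_1)}\le1$. Green's formula gives
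\[
\ip{\vsm(t_1)}{\psi(t_1)}+\int_0^{t_1}\mu\,\vsm(0,t)\psi(0,t)\dd t=\int_0^{t_1}g\ip{u}{\psi}\dd t.
\]
By duality, \eqref{eq:small} follows if the right-hand side is bounded by $C_Tm^{2/3}$.

For $0<\ell\le1/2$, let $\chi(x)=\min\{1,x/\ell,(1-x)/\ell\}$. The traces of $u$ and $\psi$ are bounded in $L^2(0,t_1)$ uniformly in $x$, by~\eqref{eq:scalar} and~\eqref{eq:apriori}. Hence
\begin{equation}\label{eq:edge}
\Bigl|\int_0^{t_1}g\ip{(1-\chi^2)u}{\psi}\dd t\Bigr|\le C_T\ell.
\end{equation}
Extended by zero to $\R$, the functions $\chi u$ and $\chi\psi$ satisfy
\[
(\partial_t+\lambda\partial_x)(\chi u)=\sigma^+\chi v+\lambda\chi'u,\qquad
(\partial_t-\mu\partial_x)(\chi\psi)=-\mu\chi'\psi.
\]
By the same trace bounds, both right-hand sides have norm at most $C_T\ell^{-1/2}$ in $L^2(\R\times(0,t_1))$. Using the unitary Fourier transform in $x$, set
\[
a(\zeta,t)=\e^{\ii\zeta\int_0^t\lambda}\,\widehat{\chi u}(\zeta,t),\qquad
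b(\zeta,t)=\e^{-\ii\zeta\int_0^t\mu}\,\widehat{\chi\psi}(\zeta,t).
\]
Then $\norm{a(t)}+\norm{b(t)}\le C_T$ and $\int_0^{t_1}(\norm{\partial_ta}+\norm{\partial_tb})\dd t\le C_T\ell^{-1/2}$. The function $\Theta(\zeta,t)=\int_0^tg\,\e^{-\ii\zeta\Gamma_0}\dd t'$ satisfies $|\Theta|\le Cm$ by~\eqref{eq:m}. Plancherel's identity and integration by parts in $t$ give
\begin{align*}
\Bigl|\int_0^{t_1}g\ip{\chi u}{\chi\psi}\dd t\Bigr|
&=\Bigl|\int_\R\int_0^{t_1}(\partial_t\Theta)\,a\,\overline b\dd t\dd\zeta\Bigr|\\
&\le Cm\Bigl(\norm{a(t_1)}\norm{b(t_1)}+\int_0^{t_1}\bigl(\norm{\partial_ta}\norm b+\norm a\norm{\partial_tb}\bigr)\dd t\Bigr)
\le C_Tm\ell^{-1/2}.
\end{align*}
Add~\eqref{eq:edge} and choose $\ell=\min\{1/2,m^{2/3}\}$ to obtain~\eqref{eq:small}.

For~\eqref{eq:regular}, put $J(t)=c_*\int_0^t\lambda u(1,t')\dd t'$, which is bounded in $C^{1/2}$ by~\eqref{eq:apriori}. Let $w=\vreg-c_*P^u-J$. Since $(\partial_t-\mu\partial_x)\vreg=c_*(\lambda+\mu)u$, identity~\eqref{eq:Pt} gives
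\[
(\partial_t-\mu\partial_x)w=-c_*\sigma^+P^v,\qquad w(1,t)=\eta(0,t)-J(t).
\]
Let $M(t)=\int_0^t\mu$. Extend $P^v$ by zero to $x>1$, which preserves its H\"older bound. Then
\[
w(x,t)=\Omega(x+M(t))-c_*\int_0^t\sigma^+(t')P^v\bigl(x+M(t)-M(t'),t'\bigr)\dd t',
\]
where $\Omega(x)=w(x,0)$ for $x\le1$ and $\Omega(1+M(t))=w(1,t)$. The integral is bounded in $C^{1/2}$. For $t\ge D$, so is $\eta(0,t)=U(t-D)$, by~\eqref{eq:holder} with $f=k$. As $M$ is bi-Lipschitz, $\Omega$ is bounded in $C^{1/2}$ on $[1+M(D),1+M(T)]$. This interval contains $x+M(t)$ when $t_0\le t\le T$, which proves~\eqref{eq:regular}.

If $W^0\in\dom A$, then $v^0$ and $\eta^0$ are in $C^{1/2}$. The conditions $v^0(1)=\eta^0(0)$ and $\eta^0(1)=U(0)$ make $\Omega$ continuous at $1$ and at $1+M(D)$. The argument then applies from $t=0$.
\end{proof}

This regularity allows us to average in a weak norm. Integration by parts shows that $\dom A^*$ consists of all $\psi\in H^1(0,1)^3$ with
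\[
\psi_1(1)=0,\qquad \mu_*\psi_2(0)=\lambda_*\phi_*\psi_1(0),\qquad \psi_3(0)=D\mu_*\psi_2(1),
\]
and that
\begin{equation}\label{eq:adjoint}
A^*\psi=(\lambda_*\psi_1'+\sigma_*^-\psi_2,\ -\mu_*\psi_2'+\sigma_*^+\psi_1,\ -D^{-1}\psi_3')+D^{-1}\psi_3(1)\,k.
\end{equation}
By the open mapping theorem, the graph norm of $A^*$ is equivalent to the $H^1$ norm. Let $\mathcal X=\dom (A^*)^2$, with $\norm\psi_{\mathcal X}=\norm\psi+\norm{A^*\psi}+\norm{(A^*)^2\psi}$. Solving~\eqref{eq:adjoint} for $\psi'$ gives $\norm{\psi'}_{BV}\le C\norm\psi_{\mathcal X}$. Also, every $\psi\in C_c^\infty(0,1)^3$ lies in $\mathcal X$ and satisfies $\norm\psi_{\mathcal X}\le C\norm\psi_{H^2}$.

\begin{lemma}\label{lem:weak}
For $t_0\le t_1\le T$ and $\psi^1\in\mathcal X$,
\begin{equation}\label{eq:weak}
|\ip{W(t_1)-S(t_1-t_0)W(t_0)}{\psi^1}|\le C_Tm^{1/2}\norm{\psi^1}_{\mathcal X}\norm{W^0}.
\end{equation}
If $W^0\in\dom A$, the same bound holds for $W(t_1)-S(t_1)W^0$, with $\norm{W^0}_{H^1}$ on the right.
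\end{lemma}
\begin{proof}
Normalize $W^0$ and $\psi^1$, and let $\psi(t)=S(t_1-t)^*\psi^1$. Then $\psi$ is bounded in $C^1([0,t_1];H^1)$, and $\partial_x\psi(t)$ is bounded in $BV$. Green's formula gives $\frac{\mathrm d}{\mathrm dt}\ip W\psi=d(t)\cdot G(t)$, where
\begin{align*}
G_1&=\ip u{\partial_x\psi_1},\qquad G_3=\ip v{\psi_1},\qquad G_4=\ip u{\psi_2},\qquad G_5=v(0,t)\psi_1(0,t),\\
G_2&=-\ip v{\partial_x\psi_2}+\eta(0,t)\psi_2(1,t)-v(0,t)\psi_2(0,t).
\end{align*}
The inner products are bounded in $C^{1/2}$. For example, by~\eqref{eq:holder},
\[
|G_1(t)-G_1(t')|\le|\ip{u(t)-u(t')}{\partial_x\psi_1(t)}|+\norm{u(t')}\,\norm{\psi(t)-\psi(t')}_{H^1}\le C_T|t-t'|^{1/2}.
\]
Inserting $v(0,t)=\vreg(0,t)+\vsm(0,t)$ and using Lemma~\ref{lem:split}, we get $G=G^{\rm r}+G^{\rm s}$ on $[t_0,t_1]$, with $\norm{G^{\rm r}}_{C^{1/2}}\le C_T$ and $\norm{G^{\rm s}}_{L^2}\le C_Tm^{2/3}$.

Extend $G^{\rm r}$ by its endpoint values and mollify it at scale $m$. The result $\tilde G$ satisfies $|G^{\rm r}-\tilde G|\le C_Tm^{1/2}$ and $|\tilde G'|\le C_Tm^{-1/2}$. Since $|\int_0^td|\le m$, integration by parts gives $|\int_{t_0}^{t_1}d\cdot\tilde G|\le C_Tm^{1/2}$. The remaining two terms obey the same bound because $d$ is bounded. This proves~\eqref{eq:weak}. For $W^0\in\dom A$, integrate from $0$ instead.
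\end{proof}

\begin{lemma}\label{lem:compare}
For $T\ge3t_0$,
\begin{equation}\label{eq:compare}
\norm{W(T)}\le C\norm{S(T-2t_0)W(t_0)}+C_Tm^{1/12}\norm{W^0},
\end{equation}
where $C$ does not depend on $T$.
\end{lemma}
\begin{proof}
Let $\norm{W^0}=1$. Put $\tilde W(t)=(\tilde u,\tilde v,\tilde\eta)(t)=S(t-t_0)W(t_0)$ and $\tilde U=\Kcal\tilde W$. Fix $t\in[2t_0,T]$ and $\ell=\min\{1/8,m^{1/6}\}$.

Mollifying $k\mathbf 1_{[2\ell,1-2\ell]}$ at scale $\ell$ gives $k_\ell\in C_c^\infty$ with $\norm{k-k_\ell}\le C\ell^{1/2}$ and $\norm{k_\ell}_{H^2}\le C\ell^{-2}$. By Lemma~\ref{lem:weak},
\begin{equation}\label{eq:Uclose}
|U(t)-\tilde U(t)|\le C_T(\ell^{1/2}+m^{1/2}\ell^{-2})\le C_Tm^{1/12}.
\end{equation}
Lemma~\ref{lem:split}, applied to the constant path started at $t_0$, bounds $\tilde v(\cdot,t)$ in $C^{1/2}$. Given $x\in[0,1]$, choose a nonnegative $f\in C_c^\infty(0,1)$ with integral one, supported within distance $\ell$ of $x$, and with $\norm f_{H^2}\le C\ell^{-5/2}$. Lemmas~\ref{lem:split} and~\ref{lem:weak} give
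\begin{equation}\label{eq:vclose}
|\vreg(x,t)-\tilde v(x,t)|\le C_T\ell^{1/2}+|\ip{v-\tilde v}f|+|\ip{\vsm}f|
\le C_T(\ell^{1/2}+m^{1/2}\ell^{-5/2})\le C_Tm^{1/12}.
\end{equation}

Let $\mathcal I=[T-t_0,T]$. Every characteristic of $u$ or $\eta$ present at time $T$ entered the domain during $\mathcal I$. Hence~\eqref{eq:scalar} gives
\[
\norm{W(T)}\le C\Bigl(\sup_{\mathcal I}|U|+\sup_{\mathcal I}\norm v+\norm{v(0,\cdot)}_{L^2(\mathcal I)}\Bigr).
\]
By~\eqref{eq:small}, \eqref{eq:Uclose} and~\eqref{eq:vclose}, replacing $(U,v)$ with $(\tilde U,\tilde v)$ costs at most $C_Tm^{1/12}$. By~\eqref{eq:apriori} on $\mathcal I$, whose length is $t_0$, the resulting expression is at most $C\norm{\tilde W(T-t_0)}$.
\end{proof}

\section{Stability analysis with the effective mismatch}\label{sec:stability}
It remains to show that a chain with small effective mismatch is unlikely to resonate at any frequency.

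\begin{lemma}\label{lem:prob}
For all $s\ge0$, $T>0$ and every mode $i$, we have $\E_{s,i}[m(s,T)^5]\le C_T\Deff$.
\end{lemma}
\begin{proof}
Let $f(r)$ be one of the five components of $h_{\theta(t_s(r))}$. Then $|f|\le H$, where $H$ depends only on $B$. Set
\[
L=2BT,\qquad \Psi(\ell)=\sup_{\zeta\in\R}\Bigl|\int_0^\ell f(r)\e^{\ii\zeta r}\dd r\Bigr|.
\]
After the substitution $r=\Gamma_s(t')$ in~\eqref{eq:m}, it suffices to bound $\E_{s,i}\max_{[0,L]}\Psi^5$.

Fix $\ell\le L$ and let $R(y)=\int_0^{\ell-y}f(r)f(r+y)\dd r$. Expanding the square gives $\Psi(\ell)^2\le2\int_0^\ell|R|$, and so $\Psi(\ell)^4\le4L\int_0^\ell R^2$. For $r<r'$, the two largest of the numbers $r,\,r+y,\,r',\,r'+y$ differ by $\min\{y,r'-r\}$. Conditioning at the second largest and using~\eqref{eq:strong}, we obtain
\[
\bigl|\E_{s,i}[f(r)f(r+y)f(r')f(r'+y)]\bigr|\le H^3\bigl(\varrho(y)+\varrho(r'-r)\bigr).
\]
Integrate in $r$, $r'$ and $y$. Since $\varrho$ is nonincreasing, $\E_{s,i}\Psi(\ell)^4\le C_T\int_0^L\varrho\le C_T\Deff$.

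Finally, $\Psi$ is $H$-Lipschitz and $\Psi(0)=0$. Hence $\max_{[0,L]}\Psi^5\le5H\int_0^L\Psi^4$, and the claim follows by taking expectations.
\end{proof}

\begin{theorem}\label{thm:main}
Apply the nominal controller~\eqref{eq:feedback}--\eqref{eq:gain}, and let $\delta_*=\delta_0$ and $T=4(D+B)$. There are constants $C_0,\eps^\star>0$, depending only on $B$, $D$ and $\delta_0$, such that the following hold for all $W^0\in\mathcal H$ and $t\ge0$.
\begin{enumerate}
\item[(i)] For every path in $\Pcal$,
\begin{equation}\label{eq:product}
\norm{W(t)}^2\le C_0\norm{W^0}^2\prod_{n=0}^{\lfloor t/T\rfloor-1}\bigl(C_0\,m(nT,T)^{1/6}\bigr).
\end{equation}
\item[(ii)] Let the chain have modes in $\Pcal$ and satisfy $\Deff\le\eps$ for some $\eps\in(0,\eps^\star)$. Put
\[
\kappa=\frac{1}{30T}\ln\frac{\eps^\star}{\eps}>0.
\]
Then, for every initial mode $i$,
\begin{equation}\label{eq:ms}
\E_{0,i}\norm{W(t)}^2\le C_0\e^{-\kappa(t-T)}\norm{W^0}^2.
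\end{equation}
Moreover, almost surely $\norm{W(t)}^2\le C_0Z\e^{-\kappa(t-T)}\norm{W^0}^2$, where the random variable $Z$ does not depend on $t$ or $W^0$, and $\mathbb P\{Z\ge z\}\le1/z$ for $z>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $T-2t_0=2t_0\ge D+1/\lambda_0+1/\mu_0$, so $S(T-2t_0)=0$ by Proposition~\ref{prop:nominal}. Lemma~\ref{lem:compare}, applied to the path shifted by $nT$, gives
\[
\norm{W((n+1)T)}^2\le X_n\norm{W(nT)}^2,\qquad X_n:=C_0\,m(nT,T)^{1/6}.
\]
Take $C_0$ large enough to cover the last, incomplete interval by~\eqref{eq:apriori}. This proves (i).

Let $C_T$ be the constant of Lemma~\ref{lem:prob} and set $\eps^\star=1/(C_0^{30}C_T)$. The Markov property and Jensen's inequality give
\[
\E[X_n\mid\Fcal_{nT}]\le C_0(C_T\eps)^{1/30}=\e^{-\kappa T}.
\]
Therefore $Z_n=\e^{\kappa nT}\prod_{l<n}X_l$ is a nonnegative supermartingale with $Z_0=1$. By~\eqref{eq:product},
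\[
\norm{W(t)}^2\le C_0Z_{\lfloor t/T\rfloor}\e^{-\kappa(t-T)}\norm{W^0}^2.
\]
Taking expectations gives~\eqref{eq:ms}. The maximal inequality for $Z=\sup_nZ_n$ gives the last assertion.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:Deff}(a), part (i) gives pathwise exponential stability with deterministic constants when $\Delta_{\max}$ is small, which is the stability conclusion of~\cite[Theorem 1]{ZCYL}. Also, $m(s,T)^5\le C_T\int_s^{s+T}\Delta_{\theta(t)}\dd t$. So (ii) remains true, with another threshold, if $\Deff$ is replaced by $\sup_{s,i}\E_{s,i}\int_s^{s+T}\Delta_{\theta(t)}\dd t$. Our constants and exponents are not optimized, and we do not claim a numerically larger bound on $\Delta_{\max}$. The improvement is that (ii) requires no mode to be near $\delta_0$.
\end{remark}

We next allow the controller to be designed for a plant other than the reference. Define
\[
\Lambda=\limsup_{t\to\infty}\frac1{2t}\ln\sup_{i,\ \norm{W^0}\le1}\E_{0,i}\norm{W(t)}^2,\qquad
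\omega_*=\lim_{t\to\infty}\frac1t\ln\norm{S(t)},
\]
with values in $[-\infty,\infty)$. Mean-square exponential stability is equivalent to $\Lambda<0$. For $z\in\mathbb C$, define $W^z=(u^z,v^z,\eta^z)$ by
\[
\lambda_*(u^z)'=-zu^z+\sigma_*^+v^z,\quad \mu_*(v^z)'=zv^z-\sigma_*^-u^z,\quad (u^z,v^z)(0)=(\phi_*,1),\quad \eta^z(x)=v^z(1)\e^{zDx}.
\]
The eigenvalues of $A$ are the roots of
\begin{equation}\label{eq:char}
v^z(1)\e^{zD}=\Kcal W^z.
\end{equation}

\begin{theorem}\label{thm:limit}
Fix $k\in BV$ and $\delta_*\in\Pcal$. Then $\omega_*$ is the largest real part of a root of~\eqref{eq:char}, or $-\infty$ if there is no root. Along any sequence of chains with modes in $\Pcal$ and $\Deff\to0$, we have $\Lambda\to\omega_*$.
\end{theorem}
\begin{proof}
For the constant path $\delta_*$ we have $\vsm=0$. Lemmas~\ref{lem:wp} and~\ref{lem:split} then bound $v$ and $U$ in $C^{1/2}$ for $t\in[t_0,2t_0]$. By integration along the characteristics of $u$ and $\eta$, the operator $S(2t_0)$ is bounded from $\mathcal H$ to $C^{1/2}$, hence compact on $\mathcal H$. The generator of an eventually compact semigroup has a spectrum consisting of eigenvalues of finite algebraic multiplicity, finitely many in each right half-plane, and its spectral bound equals the growth bound~\cite[Sections IV.3 and V.3]{EN}. This gives the first assertion.

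Write $\norm X_\E=(\E_{0,i}\norm X^2)^{1/2}$. Fix $T\ge3t_0$ and put $b_n=\norm{W(nT)}_\E$. Below, $o(1)$ denotes a nonnegative quantity that tends to zero along the sequence for fixed $T$, uniformly in $n$, $i$ and $W^0$. For $0<\gamma\le1$, Lemma~\ref{lem:prob} and conditioning on $\Fcal_{nT}$ give
\begin{equation}\label{eq:o1}
\norm{m(nT,T+t_0)^\gamma\,W(nT)}_\E\le o(1)\,b_n.
\end{equation}

\emph{Upper bound.} By~\eqref{eq:compare} and~\eqref{eq:o1}, $b_{n+1}\le(C\norm{S(T-2t_0)}+o(1))b_n$. Thus $\limsup\Lambda\le T^{-1}\ln(C\norm{S(T-2t_0)})$. Since $C$ is independent of $T$, letting $T\to\infty$ gives $\limsup\Lambda\le\omega_*$.

\emph{Lower bound.} Assume $\omega_*>-\infty$. Let $\Pi$ be the real, finite-rank spectral projection for the eigenvalues of real part $\omega_*$. Its range lies in $\dom A$, and the range of $\Pi^*$ lies in $\mathcal X$. For each small $\eps>0$ there are $c_\eps,C_\eps>0$ such that
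\[
\norm{S(t)\Pi X}\ge c_\eps\e^{(\omega_*-\eps)t}\norm{\Pi X},\qquad
\norm{S(t)(I-\Pi)}\le C_\eps\e^{(\omega_*-2\eps)t}.
\]
Set $\ell_T=c_\eps\e^{(\omega_*-\eps)T}$ and
\[
a_n=\norm{\Pi W(nT+t_0)}_\E,\qquad y_n=\norm{S(T)\Pi W(nT+t_0)}_\E\ge\ell_Ta_n.
\]
Apply Lemma~\ref{lem:weak} on $[nT,(n+1)T+t_0]$ to a basis of the range of $\Pi^*$. With~\eqref{eq:o1}, this gives
\begin{equation}\label{eq:an}
a_{n+1}\ge y_n-o(1)b_n.
\end{equation}
Since $S(2t_0)$ is invertible on the range of $\Pi$, Lemma~\ref{lem:compare} gives a constant $C_1\ge1$, independent of $T$, with
\begin{equation}\label{eq:bn}
b_{n+1}\le C_1y_n+\bigl(C_1\e^{(\omega_*-2\eps)T}+o(1)\bigr)b_n.
\end{equation}

Take a unit vector $W^0$ in the range of $\Pi$, and put $2c_0=\norm{S(t_0)W^0}>0$. The last assertion of Lemma~\ref{lem:weak} and Lemma~\ref{lem:prob} show that $a_0\to2c_0$. Let $R=\max\{1/c_0,4C_1\}$. Choose $T$ so large that $RC_1\e^{(\omega_*-2\eps)T}\le\ell_T/2$. Then go far enough along the sequence that $a_0\ge c_0$ and $R\,o(1)\le\ell_T/2$ in both~\eqref{eq:an} and~\eqref{eq:bn}.

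We have $b_0\le Ra_0$. If $b_n\le Ra_n$, then
\[
a_{n+1}\ge y_n/2\ge\ell_Ta_n/2,\qquad b_{n+1}\le(C_1+1)y_n\le4C_1a_{n+1}\le Ra_{n+1}.
\]
By induction, $a_n\ge c_0(\ell_T/2)^n$. Hence $\liminf\Lambda\ge\omega_*-\eps+T^{-1}\ln(c_\eps/2)$. Let $T\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{corollary}\label{cor:fast}
Fix $D>0$, finitely many modes in $\Pcal$ and an irreducible generator $Q$. Let the chain have generator $NQ$, and take $\delta_*=\bar\delta$.
\begin{enumerate}
\item[(a)] For all large $N$, the nominal controller designed for $\delta_0=\bar\delta$ gives mean-square and almost sure exponential stability, with
\[
\kappa\ge\frac{\ln N}{120(D+B)}-C'
\]
for a constant $C'$ independent of $N$.
\item[(b)] Fix any gain $k\in BV$. If every root of~\eqref{eq:char} has negative real part, then $\Lambda<0$ for all large $N$. If some root has positive real part, then $\Lambda>0$ for all large $N$.
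\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:Deff}(b) gives $\Deff\le C'/N$. Apply Theorems~\ref{thm:main} and~\ref{thm:limit}.
\end{proof}

\section{Examples}\label{sec:examples}
In each example $\mu=1$, $\sigma^+=0$ and $D\ge1$. The chain has two modes and leaves each at rate $N$.

\subsection{The arithmetic average can fail}
Let $\sigma^-=3$ and $(\lambda,\phi)\in\{(\frac12,-1),(\frac32,1)\}$. The arithmetic mean of the modes is $(1,1,0,3,0)$. For this nominal vector, $K^{vv}=0$ and $q_2=0$, and $q_1$ has been transported out of $[0,1]$ by $x=1/D\le1$. Hence $k=0$.

The flux average is $\bar\delta=(1,1,0,3,\frac12)$ by~\eqref{eq:phibar}. With $k=0$, equation~\eqref{eq:char} becomes $1=\frac32\int_0^1\e^{-2zx}\dd x$, which has a positive root. By Corollary~\ref{cor:fast}, for all large $N$ the design based on the arithmetic mean is mean-square unstable, while the design based on $\bar\delta$ is stable.

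\subsection{Fast periodic switching can fail}
Let $\lambda=\phi=1$ and $\sigma^-=\pm\pi/2$. For $\delta_0=\bar\delta$ we have $\sigma_0^-=0$ and $k=0$. Corollary~\ref{cor:fast} gives mean-square exponential stability for large $N$, although $\Delta_j=\pi/2$ in both modes.

Now take the path $\sigma^-(t)=\frac\pi2\operatorname{sgn}\cos(2\pi nt)$ for an integer $n\ge1$, and set
\[
u(x,t)=\cos(\pi n(t-x)),\qquad v(x,t)=\int_x^1\sigma^-(t+x-\xi)\,u(\xi,t+x-\xi)\dd\xi,\qquad\eta=0.
\]
These functions satisfy the differential equations and $v(1,t)=0$. Moreover,
\[
v(0,t)=\int_{t-1}^t\sigma^-(s)\cos(2\pi ns-\pi nt)\dd s=\cos(\pi nt)=u(0,t).
\]
So the closed loop has a nonzero periodic solution for every $n$, although the integral of $d$ over any interval has size at most $\pi/(4n)$.

The supremum over frequencies in~\eqref{eq:m} therefore cannot be dropped. Also, no functional equivalent to $\norm W^2$ decays exponentially along both modes. Stability under Markov switching is thus out of reach of a common Lyapunov functional in this example.

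\subsection{A limit for all causal controllers}
The last example is related to the uncertainty threshold principle of Athans, Ku and Gershwin~\cite{AKG}. The input may be nonlinear and may use the whole history of the mode.

\begin{proposition}\label{prop:lower}
Let $\lambda=\mu=1$, $\sigma^+=0$, $\sigma^-=2a>0$, $D\ge1$ and $W^0=(0,1,1)$. Let $\phi\in\{-1,1\}$ flip at rate $N$, from a fixed initial value. Define $\nu\in\R$ by
\begin{equation}\label{eq:nu}
\frac{a^2}{N}\int_0^1(1-\e^{-2N\tau})^2\e^{\nu\tau}\dd\tau=1.
\end{equation}
There is $c>0$ such that every $(\Fcal_t)$-progressively measurable input with $\E\int_0^TU^2\dd t<\infty$ for all $T$ satisfies
\[
\E\norm{u(t)}^2\ge c\,\e^{-\nu t},\qquad t\ge2.
\]
If $1\le N\le a^2/3$, then $\nu<0$. For fixed $a$, we have $\nu=(1+o(1))\ln N$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Let $y(t)=v(0,t)$ and $I(t)=a\int_0^t\phi y$. For negative times set $I=0$ and $U=1$. Integration along characteristics gives
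\[
y=I+b,\qquad b(t)=U(t-D-1)-I(t-2),\qquad I'=a\phi\,(I+b).
\]
Here $b=1$ on $[0,2)$, and $b(t)$ is $\Fcal_{t-2}$-measurable for $t\ge2$. For $t\ge1$ put $V(t)=\E\operatorname{Var}(I(t)\mid\Fcal_{t-1})$, so that $\E y(t)^2\ge V(t)$. On $[1,2]$ we have $I(t)=\exp(a\int_0^t\phi)-1$, so $V$ has a positive lower bound there that does not depend on $U$.

Let $f_\pm(\tau)=\E[\exp(a\int_0^\tau\phi)\mid\phi(0)=\pm1]$ and $\alpha=f_+-f_-$. The backward equations give $\alpha'=a(f_++f_-)-2N\alpha$ with $\alpha(0)=0$. By symmetry, $f_++f_-=2\E\cosh(a\int_0^\tau\phi)\ge2$. Hence
\[
\alpha(\tau)\ge\frac aN(1-\e^{-2N\tau}).
\]

Fix $t\ge2$. For $s\in[t-1,t]$, variation of constants and the Markov property give
\[
\E[I(t)\mid\Fcal_s]=f_{\phi(s)}(t-s)\,I(s)+l_{\phi(s)}(s).
\]
The terms $l_\pm(s)$ are integrals of $b$ over $[s,t]$ against smooth deterministic kernels, so they are $\Fcal_{t-2}$-measurable. This square-integrable martingale is absolutely continuous between flips. At a flip it jumps by $\pm Y(s)$, where $Y(s)=\alpha(t-s)I(s)+l_+(s)-l_-(s)$. The flips form a Poisson process of rate $N$, so its expected quadratic variation is
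\[
V(t)=N\int_{t-1}^t\E Y(s)^2\dd s.
\]
Since $s-1\ge t-2$, the terms $l_\pm(s)$ are $\Fcal_{s-1}$-measurable. Therefore $\E Y(s)^2\ge\alpha(t-s)^2V(s)$, and
\[
V(t)\ge\frac{a^2}N\int_0^1(1-\e^{-2N\tau})^2\,V(t-\tau)\dd\tau,\qquad t\ge2.
\]
Choose $c_1>0$ with $V(t)\ge c_1\e^{-\nu t}$ on $[1,2]$. By~\eqref{eq:nu} and Gronwall's inequality for $(c_1\e^{-\nu t}-V(t))^+$, this bound holds for all $t\ge1$. The lower bound follows because $\norm{u(t)}^2=\int_{t-1}^ty^2$.

Finally, $\int_0^1(1-\e^{-2N\tau})^2\dd\tau>1/3$ for $N\ge1$, so $\nu<0$ when $1\le N\le a^2/3$. As $N\to\infty$, equation~\eqref{eq:nu} forces $\nu\to\infty$ and $\e^\nu/\nu\sim N/a^2$, so $\nu\sim\ln N$.
\end{proof}

For this plant, no causal controller is mean-square stabilizing when $1\le N\le a^2/3$. For large $N$, the mode-independent controller of Corollary~\ref{cor:fast}(a) attains the best possible mean-square decay rate up to a factor independent of $N$.

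\section{Conclusion}\label{sec:conclusion}
For $2\times2$ Markov-jumping hyperbolic PDEs with a known input delay, the nominal delay-compensating controller tolerates large jumps as long as the effective mismatch is small. Under fast irreducible switching, the flux-averaged plant determines the limiting mean-square growth exponent. We have not treated the critical case $\omega_*=0$ or a reflection at the actuated boundary. The sharp coefficient of $\ln N$ and numerically useful values of $\eps^\star$ also remain open.

\end{document}
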